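# Tracking Belief-Weighted Mean Fields against Byzantine Faults by Observing Few Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief over Mean Field (BeMF) defends $N$ agents against Byzantine faults by scoring every agent from its trajectory and broadcasting a score-weighted mean field. This cuts type inference from $N^2$ to $N$ operations per step. We ask how many agents must be observed at all, when attackers hear every broadcast but are not told who is observed. Say that a detector has *size* $M$ if it keeps $M$ bits per agent, or if its scores have average total variation at most $M$. We give a monitor that tracks a score-weighted average for $T$ steps, at any fixed accuracy and confidence, while observing $O(\sqrt M\log^{11/2}T)$ agents per step, whatever $N$ is. Its running time is linear in the number of observations under the variation bound, and exponential in $M$ under the memory bound. Conversely, fix an attack fraction and sufficiently small error and failure probability. For $M\le T$, some detector of size $M$ forces every monitor to observe $\Omega(\min\{N,\sqrt M\})$ agents. A permanent secret panel, even with added one-time samples, needs $\Omega(\min\{N,\sqrt T\})$ agents for a two-bit detector.

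## 1 Introduction

A Byzantine defense for a large population needs trusted infrastructure. BeMF (Anonymous, 2026) attaches an external detector to every agent. Each detector turns a trajectory into a risk score, and a monitor broadcasts the state distribution weighted by one minus these scores. That paper proves an $O(N)$ cost per step (its Proposition A.1) and leaves detector-evading attackers to future work.

Since the output is an average, a small random sample seems enough. However, scores depend on histories, so a newly sampled agent has an unknown score. A permanent panel has known scores, but each broadcast leaks information about its members. Attackers can then behave well exactly where they are watched. The standard remedy, differential privacy, needs about $\sqrt T$ panel members for $T$ broadcasts.

Here we propose a *relay* of about $\log T$ secret panels of different ages. Young panels answer first and are replaced often. They guess the missing histories of their members, and older panels intervene only on disagreement. The monitor cannot tell which of two disagreeing panels is wrong. Our key step is to correct both, moving the younger twice as far as the older. The unknown truth then cancels from a weighted potential, which shows that the oldest panel rarely intervenes.

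**Contributions.** First, the relay observes $\tilde O(\sqrt M)$ agents per step for any detector of size $M$, at fixed accuracy, against attackers who are not told the panels (Theorem 4.1). For monotone scores, and for log-likelihood-ratio scores with bounded increments, this is polylogarithmic in $T$. Second, in the worst case over detectors and at small fixed error, the bound $\min\{N,\sqrt M\}$ is optimal up to powers of $\log T$ (Corollary 5.1). Third, a permanent panel with one-time samples cannot beat $\min\{N,\sqrt T\}$, even for two-bit detectors (Theorem 5.1).

## 2 Related Work

**Byzantine mean-field control.** Li et al. (2024) keep a belief for each pair of agents, and BeMF keeps one per agent. Both observe everyone. Anand et al. (2024) subsample agents in cooperative mean-field learning, without attackers or trajectory-based scores.

**Adaptive data analysis.** Differential privacy keeps a reused sample representative (Dwork et al., 2015; Bassily et al., 2016). Hassidim et al. (2020) and Beimel et al. (2022) use this to make algorithms robust at a $\tilde O(\sqrt T)$ overhead. We know no better earlier bound in our observation model. Private multiplicative weights (Hardt & Rothblum, 2010) avoids $\sqrt T$ by learning a hypothesis, and we borrow its update rule. It evaluates each query on the whole universe, which here would mean observing all $N$ agents.

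Our lower bounds adapt known techniques: one-time pads and interactive fingerprinting (Tardos, 2003; Hardt & Ullman, 2014; Steinke & Ullman, 2015), and bit extraction by linear codes (Chor et al., 1985).

**Robust streaming.** The closest technique is the estimator–corrector–learner hierarchy of Gribelyuk et al. (2026a), in which new sketches learn a missed prefix from older ones. It was later extended to other moments and combined with adaptive data analysis (Gribelyuk et al., 2026b;c). The relay shares this idea of learning across time scales. Those algorithms process every update to a frequency vector. Our monitor misses almost every record, and the detector may be any nonlinear recurrence. The original hierarchy also restarts a level whenever the hypothesis above it changes. Our two-sided correction removes such restarts, and this is what yields the optimal exponent $1/2$.

## 3 Problem Formulation

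### 3.1 The monitoring game

There are $N$ agents and $T\ge2$ rounds. In round $t$, agent $i$ produces a record $z_t^i$, such as its state and action. Starting from a common known memory $h_0$, a detector defines
$$h_t^i=\Phi_t(h_{t-1}^i,z_t^i),\qquad p_t^i=q_t(h_t^i)\in[0,1].$$
These scores are defined for all agents, whether or not anyone computes them. Given a test function $g_t$ with values in $[0,1]$, the target is
$$Y_t=\frac1N\sum_{i=1}^N(1-p_t^i)\,g_t(z_t^i).\tag{1}$$

**Relation to existing formulations.** Indicators of states give the numerator of BeMF's belief-weighted mean field (its Equation 7), and $g_t\equiv1$ gives the denominator. The maps $\Phi_t,q_t,g_t$ may depend on earlier broadcasts, as BeMF's detector does.

### 3.2 Threat Model

**Assumption 3.1 (Attacker's capability).** The *environment* comprises all agents and nature. It produces the records and announces $\Phi_t,q_t,g_t$ by any randomized rule depending on earlier records and reports. It learns about the monitor's coins and observations only through the reports.

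**Assumption 3.2 (Defender's capability).** In each round the monitor reads the records of at most $k$ agents, chosen adaptively, and publishes a report $y_t$. A record that is not read in its round is lost.

### 3.3 Solution Concept

**Definition 3.1 (Accuracy).** A monitor is $(\varepsilon,\delta)$-accurate if $\Pr(\max_t|y_t-Y_t|>\varepsilon)\le\delta$ in every environment.

**Definition 3.2 (Detector size).** Let $M\ge1$. A detector has size $M$ at resolution $\kappa\ge0$ if one of the following is known to hold.

- **(a) Memory.** For each time $u$ there is a known set $\mathcal H_u$ of at most $2^M$ memory values with this property. On every run and for every $i$, replacing $h_u^i$ by a suitable element of $\mathcal H_u$ changes each later score of $i$ by at most $\kappa$, with records and maps held fixed.
- **(b) Variation.** On every run, $\frac1N\sum_i\sum_{t\ge2}|p_t^i-p_{t-1}^i|\le M$.

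Every detector has size $T$ by (b), and an $M$-bit detector satisfies (a) with $\kappa=0$. Three further cases are useful.

- Monotone scores, such as the running maximum of any neural detector, have $M=1$.
- Suppose $p_t^i$ is the sigmoid of a log-likelihood ratio plus a public prior term, as in BeMF's Equation 5. If the increments are bounded by $R\ge1$, a grid on $[-RT,RT]$ gives $M=O(\log(RT/\kappa))$.
- Suppose the memory lies in $[-1,1]^{d_h}$, and in the sup norm the updates are 1-Lipschitz and the score is $K$-Lipschitz, with $K\ge1$. A grid gives $M=O(d_h\log(K/\kappa))$.

## 4 Method

### 4.1 Predicting unobserved histories

A panel drawn after round $u$ has missed the earlier records of its members. We give it a *student*, which makes a prediction $x_t^i\in[0,1]$ of $(1-p_t^i)g_t(z_t^i)$. At the end of a round, the student can receive a *correction* $\lambda\in\mathbb R$.

- **Under (a),** it keeps a distribution $w^i$ on $\mathcal H_u$, initially uniform. Let $v_t^i(h)$ be the value that $(1-p_t^i)g_t(z_t^i)$ would take if $h_u^i=h$. It predicts $x_t^i=\sum_hw^i(h)v_t^i(h)$. A correction multiplies $w^i(h)$ by $e^{\lambda v_t^i(h)}$ and renormalizes.
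- **Under (b),** it keeps a number $w^i$, initially $1/2$, and predicts $x_t^i=w^ig_t(z_t^i)$. A correction adds $\lambda g_t(z_t^i)/4$ to $w^i$ and clips to $[0,1]$.

The same scalar $\lambda$ applies to every agent. So $x_t^i$ is defined for all $N$ agents, yet for a panel member it can be computed from that member's records. Write $X_t=\frac1N\sum_ix_t^i$.

**Proposition 4.1 (Student progress).** *On every run there are numbers $\Delta_t\ge0$ with $\sum_t\Delta_t\le M$, and each student has a potential $\Lambda\ge0$, such that:*

1. *$\Lambda\le M$ when the student starts;*
2. *a correction $\lambda$ in round $t$ changes $\Lambda$ by at most $\lambda(X_t-Y_t)+\kappa|\lambda|+\lambda^2/8$;*
3. *apart from corrections, $\Lambda$ increases by at most $4\Delta_t$ in round $t$.*

*Proof sketch.* Use log loss under (a) and squared distance under (b). See Appendix A.

### 4.2 The panel relay

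For $\varepsilon,\delta\in(0,1/2]$, set
$$L=\lceil\log_2T\rceil+1,\qquad \eta=\frac{\varepsilon}{10L},\qquad B=\Big\lceil\frac{7M}{\eta^2}\Big\rceil,$$
$$\Gamma=\ln\frac{32LT^2}{\eta\delta},\qquad \tau=\frac\eta\Gamma,\qquad n=\Big\lceil\frac{128\,\Gamma^{3/2}\sqrt B}{\eta^2}\Big\rceil.$$

Each level $j=1,\dots,L$ holds a *panel*, a list of $n$ independent uniform agent indices. Levels $j<L$ predict with students. Level $L$ is never replaced, and it runs the true detector from round 1. Let $X^j$ and $\widehat X^j$ be the population and panel means of level $j$'s current predictions. In particular, $X^L=Y_t$.

**Algorithm 1 (one round).** Below, $\xi$ and $\xi'$ are fresh Laplace variables of scale $\tau$. Level $j$ also holds a Laplace variable $\rho_j$ of scale $\tau/2$, redrawn after each of its overrides.

1. Read all panels and set $y=0$.
2. For $j=1,\dots,L$ in order, test whether $|\widehat X^j-y|+\xi\ge8j\eta+\rho_j$. If so, level $j$ *overrides*: put $y'=\widehat X^j+\xi'$, $\sigma_j=\operatorname{sign}(y'-y)$, and then $y=y'$. Otherwise put $\sigma_j=0$.
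3. Report $y$.
4. Reset $\sigma_1=0$. Give each student $j<L$ the correction $\lambda_j=\eta(2\sigma_{j+1}-\sigma_j)$.
5. A level $j<L$ whose panel has now overridden $B$ times receives a new panel and a new student. If level $L$ has overridden $B$ times, give up.

### 4.3 Guarantee and deployment

**Theorem 4.1 (Population-independent monitoring).** *Under Assumptions 3.1 and 3.2, suppose the detector has size $M$ at resolution $\varepsilon/(80L)$. Then Algorithm 1 is $(\varepsilon,\delta)$-accurate and reads at most*
$$k=Ln=O\Big(\frac{\sqrt M}{\varepsilon^3}\,\log^{11/2}\frac{T}{\varepsilon\delta}\Big)$$
*agents per round. A round takes $O(k)$ arithmetic operations and detector evaluations under (b), and $O(2^Mk)$ under (a).*

*Proof sketch.* A panel that overrides at most $B$ times is differentially private, so it remains representative. An override at level $j\ge2$ lowers $\sum_j2^j\Lambda_j$ by $2^j\eta^2$, which pays for that level's restarts. What remains bounds the overrides of level $L$. See Appendix B.

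Independent copies can track several targets and feed one another, since each copy belongs to the others' environment. A cooperative agent can compute its own score from its records and the broadcasts.

**Corollary 4.1 (Sampled belief-weighted field).** *In the setting of Theorem 4.1, let the state space have $d$ points and diameter $D_{\mathcal S}$. Let a fraction $\beta<1$ of the agents be Byzantine, marked by $\theta_i=1$. Run one copy per state, with $g_t$ its indicator, and normalize the positive parts of the reports to get $\tilde\mu_t$. With probability at least $1-d\delta$, for all $t$,*
$$W_1(\tilde\mu_t,\mu_t^{\rm type})\le\frac{D_{\mathcal S}}{1-\beta}\Big(\frac1N\sum_i|p_t^i-\theta_i|+d\varepsilon\Big),$$
*where $\mu_t^{\rm type}$ is the state distribution of the cooperative agents.*

*Proof.* Let $v$ be the vector of positive parts and $w=(1-\beta)\mu_t^{\rm type}$. When all copies are accurate, $\|v-w\|_1$ is at most the bracket. For $v\ne0$,
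$$\Big\|\frac v{\|v\|_1}-\frac w{\|w\|_1}\Big\|_1\le\frac{2\|v-w\|_1}{\|w\|_1},$$
and $W_1\le\frac12D_{\mathcal S}\|\cdot\|_1$. If $v=0$, any choice of $\tilde\mu_t$ satisfies the bound. ∎

So BeMF's field guarantee (its Proposition 4.1) survives sampling, with an additive error term.

## 5 Lower Bounds

### 5.1 Hard instances

**Theorem 5.1.** *Let $\beta\in(0,1/2]$, $0<\varepsilon\le\beta/200$, $\delta\le10^{-3}$ and $N\ge\beta/(4\varepsilon^2)$, with $\beta N$ an integer. There is an absolute constant $c>0$ for which the following hold. Each uses binary actions and one fixed attack by $\beta N$ agents.*

1. *For every integer $m\ge1$ and $T\ge7m$, some detector with $m+1$ bits of memory and variation at most $m$ forces every $(\varepsilon,\delta)$-accurate monitor to have*
$$k\ge c\min\{\beta N,\ \beta\sqrt m/\varepsilon\}.$$
2. *Consider monitors that secretly fix a panel of $k$ agents before round 1, and read every other agent at most once in the episode. For some two-bit detector, $(\varepsilon,\delta)$-accuracy requires*
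$$k\ge c\min\{\beta N,\ \beta\sqrt T/\varepsilon\}.$$
3. *Even when $p_t^i\equiv0$, every $(\varepsilon,\delta)$-accurate monitor has $k\ge c\min\{\beta N,\log T\}$.*

*Proof sketch.* In parts 1 and 2, the detector flags an agent that departs from the cooperative policy. The prescribed action depends on a key that the monitor learns only by sustained observation. Each attacker correlates its own compliance with the reports, and withdraws from the attack once it appears to be watched. See Appendix C.

**Corollary 5.1 (Optimal observation cost).** *Fix $\beta,\varepsilon,\delta$ and take $N$ as in Theorem 5.1. Let $T\ge7$, and let $2\le M\le T$ be an integer. Let $k^\star$ be the least budget that suffices for every detector of size $M$ at resolution $0$. With constants depending only on $\beta,\varepsilon,\delta$,*
$$c'\min\{N,\ \sqrt M+\log T\}\ \le\ k^\star\ \le\ \min\{N,\ C'\sqrt M\log^{11/2}T\}.$$

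*Proof.* For the lower bound, use part 3, and part 1 with $m=\min\{M-1,\lfloor T/7\rfloor\}\ge M/14$. For the upper bound, read everyone or apply Theorem 4.1. ∎

### 5.2 Discussions

**The normalized field is equally hard.** In parts 1 and 2, put the attackers permanently in state 1 and everyone else in state 0. The belief-weighted field then satisfies $Y_t=(1-\beta)/(1-\hat\mu_t(1))$. This map is 2-Lipschitz on the range $[0,\beta]$ of $\hat\mu_t(1)$. Both bounds therefore apply to tracking $\hat\mu_t(1)$ within $\varepsilon/2$.

**Scope.** The lower bounds concern tracking a given detector. They do not bound the best robust return. In parts 1 and 2 the agents have memory, and the attackers hear the reports and share a random seed. These attackers lie outside the Markov class analyzed for BeMF, although they use no identities. The upper bound is asymptotic, and its constants give no saving at the population sizes in BeMF's experiments.

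## 6 Conclusion

When the monitor's choice of agents is secret, tracking a belief-weighted average does not require observing the whole population. At small fixed error, the worst-case cost for detectors of size $M\le T$ is $\min\{N,\sqrt M\}$, up to powers of $\log T$. The exact power of $\log T$ remains open, as does the dependence on accuracy, where our bounds are $\varepsilon^{-1}$ and $\varepsilon^{-3}$.

---

# Appendix

## A Proof of Student Progress

**Case (a).** Fix the run. Let $h_*^i\in\mathcal H_u$ be a replacement for $h_u^i$ as in Definition 3.2, and set
$$\Lambda=\frac1N\sum_i\ln\frac1{w^i(h_*^i)}.$$
Initially $\Lambda\le M\ln2$. Only corrections change it, so we take $\Delta_t=0$. By Hoeffding's lemma, a correction changes the $i$-th term by
$$\ln\sum_hw^i(h)e^{\lambda v_t^i(h)}-\lambda v_t^i(h_*^i)\le\lambda\big(x_t^i-v_t^i(h_*^i)\big)+\lambda^2/8.$$
Since $v_t^i(h_*^i)$ is within $\kappa$ of $(1-p_t^i)g_t(z_t^i)$, averaging over $i$ proves item 2.

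**Case (b).** Let $\omega^i=1-p_t^i$ for the current round $t$, using $p_1^i$ before the first round. Set
$$\Lambda=\frac2N\sum_i(w^i-\omega^i)^2.$$
Initially $\Lambda\le1/2$. Clipping cannot increase the distance to $\omega^i$. So, with $g=g_t(z_t^i)$, a correction changes $2(w^i-\omega^i)^2$ by at most $\lambda(w^ig-\omega^ig)+\lambda^2g^2/8$. Averaging proves item 2.

Finally, $2(w-\omega)^2$ is 4-Lipschitz in $\omega$ for $w,\omega\in[0,1]$. Hence item 3 holds with $\Delta_1=0$ and $\Delta_t=\frac1N\sum_i|p_t^i-p_{t-1}^i|$. ∎

## B Proof of the Upper Bound

### B.1 Tools from differential privacy

An algorithm on lists is $(\varepsilon_1,\delta_1)$-private if changing one entry changes the probability of any output event from $P$ to at most $e^{\varepsilon_1}P+\delta_1$. We use three facts from Dwork & Roth (2014), Theorems 3.6, 3.23 and 3.20. The first two concern statistics that change by at most $1/n$ when one entry changes.

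- Releasing such a statistic with Laplace noise of scale $\tau$ is $(1/(n\tau),0)$-private.
- Compare a sequence of such statistics, each with fresh Laplace noise of scale $\tau$, to a threshold perturbed once at scale $\tau/2$. Releasing the time of the first crossing is $(4/(n\tau),0)$-private.
- An adaptive composition of $r$ algorithms that are each $(\varepsilon_0,0)$-private is $\big(\varepsilon_0\sqrt{2r\ln(1/\delta_1)}+r\varepsilon_0(e^{\varepsilon_0}-1),\ \delta_1\big)$-private.

The next lemma is a form of the known transfer theorem (Dwork et al., 2015; Bassily et al., 2016). We include a proof to fix the constants.

**Lemma B.1.** *Let $0<\eta\le1$, and let $I_1,\dots,I_n$ be independent and uniform on $[N]$. Suppose an $(\eta/8,\delta_1)$-private algorithm maps this list to a function $x:[N]\to[0,1]$ with mean $X$. Then*
$$\Pr\Big(\Big|\frac1n\sum_lx(I_l)-X\Big|\ge\eta\Big)\le\frac8\eta\big(\delta_1+e^{-\eta^2n/16}\big).$$

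*Proof.* Put $D=\sum_l(x(I_l)-X)$, and let $D_l$ be the same sum without term $l$. Define $\psi(v)=\min\{1,e^{\eta(v-\eta n)/8}\}$. The ratio of $\psi(D)$ to $\psi(D_l)$ lies between $e^{-\eta/8}$ and $e^{\eta/8}$.

Rerun the algorithm with $I_l$ replaced by an independent copy. The new output is independent of $I_l$. Jointly with the other entries, it has the same law as the old output. Privacy therefore gives
$$\mathbb E[x(I_l)\psi(D_l)]\le e^{\eta/8}\,\mathbb E[X\psi(D_l)]+\delta_1.$$
Replacing $D_l$ by $D$ on both sides yields
$$\mathbb E[x(I_l)\psi(D)]\le e^{3\eta/8}\,\mathbb E[X\psi(D)]+2\delta_1.$$
Average over $l$ and use $e^{3\eta/8}-1\le\eta/2$ to obtain
$$\mathbb E\big[(D/n-\eta/2)\,\psi(D)\big]\le2\delta_1.$$
The integrand is at least $\eta/2$ when $D\ge\eta n$. It is nonnegative when $D\ge\eta n/2$, and at least $-2e^{-\eta^2n/16}$ otherwise. Hence $\Pr(D\ge\eta n)\le\frac4\eta(\delta_1+e^{-\eta^2n/16})$. The same argument for $1-x$ bounds the other tail. ∎

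### B.2 All panels remain representative

Draw in advance a list for every level $j$ and possible starting time $u$. Fix one pair $(j,u)$. Condition on the environment's coins and on the lists and noise of all other panels.

This panel affects the run only through its override decisions and released values. Its earlier outputs therefore determine all records, maps, corrections and incoming values $y$. In particular, they determine the whole function $i\mapsto x_t^i$ for level $j$. Whether the panel is used at all does not depend on its list.

During its life, the panel performs at most $B$ threshold searches and $B$ noisy releases. The statistics $|\widehat X^j-y|$ and $\widehat X^j$ change by at most $1/n$ with one entry. So each of these operations is $(\varepsilon_0,0)$-private, where
$$\varepsilon_0=\frac4{n\tau}\le\frac{\eta}{32\sqrt{B\Gamma}}.$$
Take $\delta_1=e^{-\Gamma}$. The composition has privacy parameter at most
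$$2\varepsilon_0\sqrt{B\Gamma}+4B\varepsilon_0^2\le\eta/8.$$

Apply Lemma B.1 to the prediction function in round $t$, taken to be zero if the panel is not then in use. There are at most $LT^2$ triples $(j,u,t)$, and $\eta^2n/16\ge\Gamma$. So the probability that any panel mean ever errs by $\eta$ is at most
$$LT^2\cdot\frac{16}\eta\,e^{-\Gamma}=\frac\delta2.$$
At most $3LT$ Laplace variables are used, and each exceeds $\eta$ in magnitude with probability at most $e^{-\Gamma}$. Thus, with probability at least $1-\delta$, the following holds throughout the run:
$$|\widehat X^j-X^j|\le\eta\ \text{ for all }j,\qquad\text{and every noise variable has magnitude at most }\eta.\tag{2}$$
The rest of the proof is deterministic and assumes (2).

### B.3 An override certifies a disagreement

Let $y^j$ be the value of $y$ after level $j$ has acted. If the level does not override, then $|\widehat X^j-y^j|\le8j\eta+2\eta$. If it overrides, then $|\widehat X^j-y^j|\le\eta$. In both cases,
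$$|y^j-X^j|\le(8j+3)\eta.\tag{3}$$

Suppose level $j\ge2$ overrides. Then $|\widehat X^j-y^{j-1}|\ge(8j-2)\eta$. This exceeds the release noise, so $\sigma_j$ is the sign of $\widehat X^j-y^{j-1}$. It follows that $\sigma_j(X^j-y^{j-1})\ge(8j-3)\eta$. Combining this with (3) at level $j-1$ gives
$$\sigma_j(X^j-X^{j-1})\ge2\eta.\tag{4}$$

### B.4 The oldest panel never exhausts its budget

Let $\Lambda_j$ be the potential of the current student at level $j$, and define
$$\Psi=\sum_{j<L}2^j\Lambda_j\ge0.$$
Put $\Lambda_L=0$, $\sigma_{L+1}=0$ and $\lambda_L=-\eta\sigma_L$. Item 2 of Proposition 4.1 then holds at level $L$ too, because $X^L=Y_t$.

Consider the corrections in one round, and let $W=\sum_{j=2}^L2^j|\sigma_j|$. The unknown target cancels from the first-order terms:
$$\sum_{j=1}^L2^j\lambda_j(X^j-Y_t)=-\eta\sum_{j=2}^L2^j\sigma_j(X^j-X^{j-1})\le-2\eta^2W,$$
where the inequality is (4). For the remaining terms, use $\kappa\le\eta/8$ and $\lambda_j^2\le\eta^2(8\sigma_{j+1}^2+2\sigma_j^2)$:
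$$\kappa\sum_j2^j|\lambda_j|\le2\kappa\eta W\le\tfrac14\eta^2W,\qquad \tfrac18\sum_j2^j\lambda_j^2\le\tfrac34\eta^2W.$$
So the corrections lower $\Psi$ by at least $\eta^2W$. That is, each override at level $j\ge2$ lowers it by at least $2^j\eta^2$.

Let $c_j$ count the overrides at level $j$ up to the end of any given round. There are three sources of potential.

- The initial value of $\Psi$ is at most $2^LM$.
- Item 3 of Proposition 4.1 contributes at most $4\cdot2^LM$ in total.
- Level $j<L$ restarts at most $c_j/B$ times, adding at most $2^jMc_j/B\le2^j\eta^2c_j/7$.

For $2\le j<L$, the restart cost is covered by the decrease from that level's own overrides. For $j=1$ it is at most $T\eta^2$, since $c_1\le T$. Therefore
$$0\le\Psi\le5\cdot2^LM+T\eta^2-2^L\eta^2c_L.$$
Since $2^L\ge2T$, we obtain $c_L\le5M/\eta^2+1/2<B$. The monitor never gives up.

Finally, (3) at level $L$ gives $|y_t-Y_t|\le(8L+3)\eta\le\varepsilon$ in every round. The bounds on $k$ and on computation follow from the parameter choices and Section 4.1. This proves Theorem 4.1. ∎

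## C Proof of the Lower Bounds

Write $f=\beta N$ and $\gamma=100\varepsilon/\beta$. The assumptions give
$$\gamma\le\tfrac12,\qquad f\ge10^4,\qquad \frac1{\gamma\sqrt f}\le0.02.$$

### C.1 The tracing attack

There are $m$ *test rounds*. In each, the cooperative policy prescribes an action bit to every agent. The detector gives score 0 to an agent that complies and score 1 otherwise, and $g_t\equiv1$.

In test round $r$, attacker $i$ draws a sign $c_r^i\in\{\pm1\}$ and complies exactly when $c_r^i=1$. With $\bar c_r$ the mean of the $f$ signs, the target is
$$Y=1-\frac\beta2+\frac\beta2\,\bar c_r.\tag{5}$$

The attackers share independent seeds $u_r$ with density $w(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This density satisfies $\int (w')^2/w=10$.

Attacker $i$ keeps a number $S^i$, initially 0, and is *active* while $|S^i|<100\sqrt m$. Given the past and $u_r$, the signs are independent. They have mean $\gamma u_r$ for active attackers and mean 0 for the others.

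After hearing the report $y$, the attackers clip $(1+2(y-1)/\beta)/\gamma$ to $[-1,1]$ and call the result $\hat u_r$. Each active attacker adds
$$(\hat u_r-u_r)\,\ell_r^i,\qquad \ell_r^i=\frac{c_r^i}{1+\gamma u_rc_r^i},$$
to $S^i$. Given the past and $u_r$, the variable $\ell_r^i$ has mean 0 and second moment at most $4/3$. Each increment has magnitude at most 4.

Let $\mathcal F_r$ be generated by the monitor's coins, everything it has read through test round $r$, and the seeds and signs through that round. We also include in $\mathcal F_0$ some keys specified below.

**Lemma C.1 (Tracing).** *Let $C$ be an $\mathcal F_0$-measurable set of at most $K$ attackers. Suppose that in each test round $r$, given $\mathcal F_{r-1}$ and $(c_r^i)_{i\in C}$, the report is independent of $u_r$ and the other signs. If the monitor is $(\varepsilon,10^{-3})$-accurate, then*
$$K\ge\min\Big\{\frac f{40},\ \frac{\sqrt m}{208\gamma}\Big\}.$$

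*Proof.* Assume $K\le f/40$. All norms below are $L^2$ norms.

*Few attackers become inactive.* For $i\notin C$, the report is independent of $c_r^i$ given $\mathcal F_{r-1}$ and $u_r$. So $S^i$ is a martingale whose increments have second moment at most $16/3<6$. By Chebyshev's inequality, $i$ becomes inactive with probability at most $6\cdot10^{-4}$. The fraction $R$ of inactive attackers before any round therefore satisfies
$$\|R\|\le\frac Kf+\sqrt{6\cdot10^{-4}}\le0.05.$$

*The reports track the seeds.* Given $\mathcal F_{r-1}$ and $u_r$, the variable $\bar c_r/\gamma$ has mean $(1-R)u_r$ and variance at most $1/(\gamma^2f)$. On the accuracy event, (5) shows that $\hat u_r$ before clipping is within $2\varepsilon/(\beta\gamma)=0.02$ of $\bar c_r/\gamma$. Clipping does not increase the distance to $u_r$, and always $|\hat u_r-u_r|\le2$. Hence
$$\|\hat u_r-u_r\|\le2\sqrt{10^{-3}}+0.02+0.02+0.05<\frac1{2\sqrt{10}}.\tag{6}$$

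*The members of $C$ accumulate score.* Condition on $\mathcal F_{r-1}$, and put $A(u)=\mathbb E[\hat u_r\mid\mathcal F_{r-1},u_r=u]$. By hypothesis, $A$ depends on $u$ only through the probabilities $(1+\gamma uc_r^i)/2$ of the signs of active members of $C$. So it is a polynomial, and differentiating gives
$$A'(u)=\gamma\,\mathbb E\Big[(\hat u_r-u)\sum_{i\in C\text{ active}}\ell_r^i\ \Big|\ \mathcal F_{r-1},\,u_r=u\Big].$$
Here subtracting $u$ changes nothing, because each $\ell_r^i$ has mean zero. Since $w(\pm1)=0$, integration by parts shows that the conditional expected increase of $\sum_{i\in C}S^i$ is
$$\frac1\gamma\int A'w=\frac1\gamma\Big(1-\int(A(u)-u)\,w'(u)\,du\Big).$$
By Cauchy–Schwarz, Jensen's inequality and (6), its expectation is at least
$$\frac1\gamma\big(1-\sqrt{10}\,\|\hat u_r-u_r\|\big)\ge\frac1{2\gamma}.$$

Every $S^i$ stays below $100\sqrt m+4\le104\sqrt m$. Summing over the test rounds gives $m/(2\gamma)\le104K\sqrt m$, as required. ∎

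### C.2 Part 1: arbitrary monitors

There is an $m\times6m$ binary matrix $G$ in which every nonzero combination of rows has weight greater than $m$. Indeed, for a uniformly random matrix, Hoeffding's inequality bounds the probability of failure by $2^me^{-4m/3}<1$.

In the first $6m$ rounds, every agent plays independent uniform bits, forming a vector $a^i$. The detector gives score 0 and accumulates the key $Ga^i\in\mathbb F_2^m$. The next $m$ rounds are test rounds, and the prescribed action in test round $r$ is bit $r$ of the key. Afterwards the memory is frozen. The detector stores the key and its latest score, so it uses $m+1$ bits. Its variation is at most $m$.

Let $C$ consist of the attackers that were read in more than $m$ of the first $6m$ rounds. Then $|C|\le6k$. Include in $\mathcal F_0$ the keys of the members of $C$ and of all cooperative agents.

Given the monitor's view of the first phase, all unread bits are independent and uniform. For an attacker outside $C$, the columns of $G$ at its unread positions span $\mathbb F_2^m$. Otherwise some nonzero combination of rows would be supported on its at most $m$ read positions. So, given $\mathcal F_0$, the keys of the attackers outside $C$ are independent and uniform.

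Bit $r$ of these keys is unused before test round $r$. In that round, the actions of the attackers outside $C$ are therefore independent uniform bits. They are independent of $\mathcal F_{r-1}$, the seed and all the signs. Every other action is determined by $\mathcal F_{r-1}$ and the signs of $C$.

Lemma C.1 applies with $K=6k$, which proves part 1. ∎

### C.3 Part 2: a permanent panel with one-time samples

In round 1, every agent plays a uniform bit, which is its key. The remaining $m=T-1$ rounds are test rounds, and the prescribed action is always that key. The detector stores the key and its latest score, so it uses two bits.

Let $C$ be the attackers on the permanent panel. Include in $\mathcal F_0$ their keys and those of the cooperative agents.

An attacker outside $C$ can be read in test round $r$ only if it has never been read before. Nothing in $\mathcal F_{r-1}$ depends on the keys of such attackers, since the attack chooses its signs without using keys. Their actions in round $r$ are thus independent uniform bits, independent of $\mathcal F_{r-1}$, the seed and all the signs.

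Lemma C.1 applies with $K=k$ and $m\ge T/2$, which proves part 2. ∎

### C.4 Part 3: the horizon cannot be removed

Let $p_t^i\equiv0$, and let $g_t$ be the indicator of action 0, which all cooperative agents play. In each round, the attackers draw a fresh common uniform sign $\varsigma$, and then independent signs of mean $\varsigma/2$. An attacker plays 0 exactly when its sign is $+1$, so (5) holds.

Assume $k\le f/240$. The likelihood ratio between the two values of $\varsigma$, given $k$ observations, lies in $[3^{-k},3^k]$. So any guess of $\varsigma$ is wrong with probability at least $3^{-k}/2$, conditionally on the past.

An $\varepsilon$-accurate report determines $\varsigma$ unless $|\bar c-\varsigma/2|\ge1/4$. By Hoeffding's inequality, this exception has probability at most $2e^{-f/32}\le3^{-k}/4$. Each round is therefore inaccurate with conditional probability at least $3^{-k}/4$.

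Accuracy requires $(1-3^{-k}/4)^T\ge0.999$, which forces $3^k\ge T$. This proves part 3 and completes the proof of Theorem 5.1. ∎
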